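# Interleaving Codebook Generation with Classification: Tight Exponents for Pooled Visual Bits in the Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bag-of-words systems reduce an image to counts of binary tests on its local features. Such tests can be trained jointly with the classifier, but they are normally fixed before the test image is seen. This paper determines how much is lost in this way, and how much is recovered when the classifier may request new counts from the image. An image is modeled as $n$ independent features from an unknown mixture of $m$ arbitrary, known category distributions. A system has $r$ rounds and counts $T$ arbitrary, possibly randomized, "visual bits" in each. We ask for the smallest squared Hellinger separation at which it can solve every recognition task. For fixed $r$, for $T=n^{\tau}$ with fixed $\tau>0$, and for $\omega(\log n)\le m\le n^{o(1)}$, the answer is $n^{-\gamma+o(1)}$, where*

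$$\gamma=\min\{1,\ \max\{1-2^{-r},\ 1-2^{1-r}+\tau\}\}.$$

*Raw features give $\gamma=1$. In the worst case, therefore, a fixed codebook with at most $\sqrt n$ counts needs quadratically more features, however it is trained. When $m\ge\log n$ and $T\ge Cm\log n$ are both polylogarithmic, $(1+o(1))\log_2\log n$ rounds are necessary and sufficient to reach separation $O(m/n)$. The lower bounds hold for exact counts and unrestricted classifiers.*

## 1. Introduction

Many recognition systems describe an image by evaluating a list of functions on each local feature and summing the results. Histograms of visual words [8], Fisher vectors [19] and Deep Sets [24] all have this form. The sums are compact, but they can discard discriminative information [6]. Yang *et al*. [23] responded by replacing words with category-specific *visual bits*, and by alternating between generating bits and updating the classifier. Their work raises a basic question. When an image contains several objects, can well-trained counts do as well as the raw features, and if not, how much alternation is needed?

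Several lines of work answer parts of this question. One additive statistic is nearly optimal for separating two convex families of distributions [10]. Pensia *et al*. [17] show that quantization costs only a logarithmic factor when there are two simple hypotheses. Arora *et al*. [2] infer topic proportions from linear statistics under a condition-number assumption. Wagstaff *et al*. [22] and Zweig and Bruna [25] give lower bounds on the width of a pooling layer that represents or approximates certain set functions. With access to the raw features, Compton *et al*. [7] recently proved that a mixture of $m$ arbitrary known densities can be estimated at the optimal rate $m/n$. These results leave two gaps:

- They do not give the statistical cost of pooling when a target appears among unknown other objects. The family of possible scenes is then neither convex nor small, and it may be badly conditioned.
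- They do not say how the number of counts trades against the number of times the representation is revised. Lower bounds for noisy statistics cannot settle this, because exact sums can reveal individual features [1].

We close both gaps, up to factors $n^{o(1)}$, for the mixture model with $\omega(\log n)\le m\le n^{o(1)}$ known categories. We let the alternation of [23] continue on the test image: after reading one set of counts, the classifier chooses the next set of bits. With $r$ rounds, the best worst-case separation is $n^{-(1-2^{-r})}$ for every width from order $m\log n$ up to $n^{2^{-r}}$. It then falls in inverse proportion to the width, and reaches the raw-feature level at width $n^{2^{1-r}}$. In particular, a fixed codebook matches the raw features only when it has nearly as many counts as the image has features. With one revision, about $\sqrt n$ counts suffice.

The closest upper bound is that of [7], which uses covering numbers and a tournament on the raw sample. Our algorithm reaches the same Hellinger rate, at constant confidence, from $O(m\log n\log\log n)$ counts in total. Schedules with $\log\log n$ stages are familiar from batched bandits [18], where the stages govern which data are collected. Here all the data are present from the start, and the need for stages comes from pooling alone.

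## 2. An Interleaved Framework for Multi-Object Recognition

This section defines the model and then gives the algorithm behind the upper bounds. The letter $C$ denotes a sufficiently large absolute constant that may change between statements. Logarithms are natural unless marked, and $2\le m\le n$.

### 2.1. The Framework

**Scenes** The categories are arbitrary probability distributions $P_1,\dots,P_m$ on a feature space. A *scene* is a probability vector $\theta\in\mathbb R^m$. An image $X$ of this scene consists of $n$ independent features from $P_\theta=\sum_y\theta_yP_y$. Each feature also carries an independent uniform *tag* in $[0,1]$, which stays the same in all rounds. Tags contain no information about $\theta$. They allow bits to be randomized.

**Visual bits** A visual bit is any measurable $\{0,1\}$-valued function of a tagged feature. For a vector $g$ of bits, write $g(X)=\sum_{x\in X}g(x)$. An *$(r,T)$-system* works in $r$ rounds. In each round it chooses a vector $g$ of at most $T$ bits, depending on all earlier counts, and receives $g(X)$ exactly. The system may be randomized, knows the categories and the task, and has unlimited computing power.

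**Remark I** The trained classifier of [23] is a system with $r=1$, whatever the number of training iterations. So is any classifier on a histogram of $T$ words. A sum of fixed-point numbers with $b$ binary digits is determined by $b$ counts. Hence the model also covers soft assignment, Fisher vectors and networks with $r$ global sum-pooling layers, at finite precision. It does not cover pairwise self-attention.

**Remark II** Our lower bounds apply in particular to the linear and kernel threshold bits of [23]. Our upper bounds use more general bits computed from the category densities.

**Objective function** Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, and write $h(\theta,\theta')=h(P_\theta,P_{\theta'})$. A *task* consists of $m$ categories and two nonempty sets of scenes $\Theta_0,\Theta_1$. Its *separation* is the infimum of $h^2(\theta_0,\theta_1)$ over $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$. A system *solves* the task if it outputs $b$ with probability at least $2/3$ on every scene in $\Theta_b$. We study

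$$\varepsilon^*(m,n,r,T)=\sup\{\text{separation of a task that no }(r,T)\text{-system solves}\}.$$

Suppose that for all categories some system outputs $\hat\theta$ with $h^2(\theta,\hat\theta)\le\varepsilon$ with probability $2/3$ on every scene $\theta$. Choosing the set nearer to $\hat\theta$ then shows that $\varepsilon^*\le4\varepsilon$.

In the other direction, take two categories with disjoint supports and the scenes $(1,0)$ and $(1-\frac1{4n},\frac1{4n})$. Their images are within total variation $1/4$, so even the raw features do not solve this task. Thus

$$\varepsilon^*\ge 1/(4n).\tag{1}$$

### 2.2. Estimation Algorithm

Let $\nu=\frac1m\sum_yP_y$, and let $p_y\in[0,m]$ and $p_\theta$ be densities with respect to $\nu$. Integrals in this section are against $\nu$. Let $\psi=(\psi_1,\dots,\psi_d)^\top$, with $d\le m$, be a basis for the span of the $p_y$ in $L^2(\nu)$. Define the regularized Fisher information

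$$J(\theta)=\int\frac{\psi\psi^\top}{p_\theta+1/n}.$$

The algorithm maintains a compact convex set $\mathcal C$ of plausible scenes. It builds the next representation around the *least informative* scene in this set:

$$\bar\theta\in\arg\min_{\theta\in\mathcal C}\det J(\theta),\qquad q=p_{\bar\theta}+\frac1n,\qquad \phi=\frac{J(\bar\theta)^{-1/2}\psi}{q},\qquad \Phi(\theta)=\int\phi\,p_\theta.\tag{2}$$

The map $\phi$ is a whitened Fisher vector [19]. The determinant criterion is a relative of Vaidya's volumetric barrier [21], which has been used for portfolio selection [12]. Its analysis follows the Kiefer–Wolfowitz argument [13]. The next two lemmas show that $\phi$ has small variance under every plausible scene and that its mean locates the scene.

**Lemma 1** *For all $\theta,\theta'\in\mathcal C$,*

$$\int\|\phi\|^2p_\theta\le m,\qquad \|\Phi(\theta)-\Phi(\theta')\|^2=\int\frac{(p_\theta-p_{\theta'})^2}{q}.$$

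**Lemma 2** *Let $D$ be the squared Hellinger diameter of $\mathcal C$, and let $\rho\ge n^{-1/2}$. If $\theta,\theta'\in\mathcal C$ and $\|\Phi(\theta)-\Phi(\theta')\|\le2\rho$, then*

$$\int_{\{p_\theta\ge q/4\}}(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le16\rho^2,\qquad h^2(\theta,\theta')\le7\rho\sqrt D.$$

Both lemmas are proved in Appendix A. Since $\rho$ will be about $\sqrt{m/n}$, each round replaces $D$ by roughly its geometric mean with $m/n$. Figure 1 gives the procedure.

> - Let $\mathcal C_0$ be the set of all scenes. Fix disjoint tag intervals $I_1,\dots,I_r$ of lengths $\alpha_t=2^{t-r-1}$, and put $\rho_t=8\sqrt{m/n}/\alpha_t$.
> - For $t=1,\dots,r$:
>   - Compute $\phi$ and $\Phi$ from $\mathcal C_{t-1}$ using Eqn. (2).
>   - Set $\tilde\phi(x)=0$ if $\|\phi(x)\|>\sqrt{mn}$. Otherwise obtain $\tilde\phi(x)$ by rounding each coordinate of $\phi(x)$ toward zero to a multiple of $n^{-1/2}$.
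>   - Among the features with tags in $I_t$, count the features and each binary digit of the positive and negative parts of $\sqrt n\,\tilde\phi$. This gives their average $\hat\Phi$ of $\tilde\phi$.
>   - Set $\mathcal C_t=\{\theta\in\mathcal C_{t-1}:\|\Phi(\theta)-\hat\Phi\|\le\rho_t\}$. If this set is empty or no tag is in $I_t$, keep $\mathcal C_t=\mathcal C_{t-1}$.
> - Output any $\hat\theta\in\mathcal C_r$.

Figure 1. Interleaved bit generation and scene estimation.

**Theorem 1** *For any categories and any $r\ge1$, there is an $(r,Cm\log n)$-system whose output satisfies, for every scene $\theta$ and with probability at least $9/10$,*

$$h^2(\theta,\hat\theta)\le C(m/n)^{1-2^{-r}}.$$

The proof is in Appendix B. By Lemma 2, all error beyond order $m/n$ comes from features that some plausible scene makes much rarer than $q$ does. There are few such features, so additional bits in the last round can be used to list them.

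**Theorem 2** *For any categories, any $r\ge1$ and any $T\ge Cm\log n$, there is an $(r,T)$-system whose output satisfies, for every scene $\theta$ and with probability at least $2/3$,*

$$h^2(\theta,\hat\theta)\le C\left(\frac mn+\frac{m^5\log n}{T}\Big(\frac mn\Big)^{1-2^{1-r}}\right).$$

The proof is in Appendix C.

## 3. Optimality

We now construct tasks on which no system does substantially better. A scene consists of $r$ successively fainter layers of clutter and, possibly, a still fainter target. Each layer leaves a *hole* in feature space through which the next layer can be seen. We show that the counts taken in one round reveal almost nothing about the contents of a hole whose position was not known beforehand.

### 3.1. Clutter Masks

A *mask* consists of a finite set $\Omega$ with the uniform probability measure, a list of $L$ nonempty subsets, and a finite set of *contexts*. Each context $s$ names $w$ sets from the list. Let $c_s(z)$ be the number of named sets that contain $z$. The hole $H_s=\{c_s=0\}$ must have the same measure $\mu>0$ for every $s$. We use two masks.

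**Mask I** Points and contexts are strings in $\{0,1\}^\ell$. Context $s$ names the sets $\{z:z_i\ne s_i\}$ for $i\le\ell$. Thus $H_s=\{s\}$ and

$$L=2\ell,\qquad w=\ell,\qquad\mu=2^{-\ell}.$$

**Mask II** Let $Q\ge3$ be odd. By Behrend's theorem [5], applied inside $\{1,\dots,(Q-1)/2\}$, there is a set $A\subset\mathbb Z_Q$ of size at least $Qe^{-C\sqrt{\log Q}}$ in which $a+a''=2a'$ forces $a=a'=a''$. A point is a pair $z=(v,u)$, with $v\in\mathbb Z_Q^\ell$ and $u\in\{\pm1\}^{[\ell]\times\mathbb Z_Q}$. A context is a pair $s=(\sigma,\kappa)\in\mathbb Z_Q^\ell\times\mathbb Z_Q^\ell$. It names the sets $\{v_i\notin\sigma_i+A\}$ and $\{u_{i,\kappa_i}=-1\}$ for $i\le\ell$. Thus

$$L=2\ell Q,\qquad w=2\ell,\qquad\mu=(|A|/2Q)^\ell.$$

The first coordinate of Mask II is the Ruzsa–Szemerédi construction [20], whose induced matchings are a known tool in streaming lower bounds [9]. It will hide any single feature in the hole. The second coordinate supplies orthogonal signs, so that the effects of many hidden features add in square.

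### 3.2. Hiding and Round Elimination

A *Poisson bag with intensity $\Lambda$* is a Poisson point process whose intensity has density $\Lambda$ with respect to the underlying probability measure. Put

$$T_0=rT+1,\qquad M=T_0\,(1+\log(1+n)),\qquad\eta=\frac1{20r},$$

and define

$$\delta(\lambda,K)=\begin{cases}\sqrt{\mu M}&\text{for Mask I},\\ \sqrt{28KM/\lambda}&\text{for Mask II}.\end{cases}$$

For Mask II we always require $Q^\ell\ge n$.

**Lemma 3** *Let $0<K\le\lambda\le n$, and let $\Omega'$ be a probability space. Let $\Delta$ be drawn from a finite set of functions $\Omega'\to[0,K]$, independently of a uniform context $s$. Given $(s,\Delta)$, let $X$ and $W$ be independent Poisson bags on $\Omega\times\Omega'$ with intensities $\lambda c_s(z)$ and $\mathbf 1_{H_s}(z)\Delta(z')$. Fix a vector $g$ of at most $T_0$ bits, and put $G=g(X)+g(W)$.*

*Then there is a random vector $G'$, independent of $(\Delta,W)$ given $s$, such that the laws of $(s,\Delta,W,G)$ and $(s,\Delta,W,G')$ are within total variation*

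$$\frac{K}{2\sqrt\lambda}+\delta(\lambda,K).$$

For Mask II, clutter of intensity $\lambda$ therefore hides an intensity of about $\min\{\sqrt\lambda,\lambda/M\}$. The proof is in Appendix D. It uses Fourier analysis, as does work on linear sketches [11], to account for arbitrary arithmetic on the counts. The next lemma applies Lemma 3 once per layer, in the manner of round elimination in communication complexity [15].

**Lemma 4** *Let $\lambda_1=n/(40w)$ and $\lambda_{t+1}=\mu K_t/(2w)$ for $t=1,\dots,r$, where*

$$0<K_t\le\min\{\lambda_t,\eta\sqrt{\lambda_t}\},\qquad\delta(\lambda_t,K_t)\le\eta.$$

*If $m\ge rL+2$, then $\varepsilon^*(m,n,r,T)\ge\lambda_{r+1}/n$. The bound is witnessed by a task in which one target category is present in every scene of $\Theta_1$ and absent from every scene of $\Theta_0$.*

Choosing the parameters of each mask gives the following theorem.

**Theorem 3** *(a) Fix $r\ge1$, and let $n\to\infty$ with $m/\log n\to\infty$. Uniformly over $T\ge1$,*

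$$\varepsilon^*(m,n,r,T)\ge n^{-1-o(1)}\min\{n^{2^{-r}},\ n^{2^{1-r}}/T\}.$$

*(b) Let $r,T\ge1$, $n\ge3$ and $B=rT\log n$. If $m\ge Cr\log(2B)$, then*

$$\varepsilon^*(m,n,r,T)\ge\frac{n^{-(1-2^{-r})}}{CB^9}.$$

Lemma 4 and Theorem 3 are proved in Appendix E.

### 3.3. Results

The upper and lower bounds combine into our main result.

**Theorem 4** *(a) Fix $r\ge1$ and $\tau>0$. If $m/\log n\to\infty$ and $m=n^{o(1)}$, then*

$$\varepsilon^*(m,n,r,\lfloor n^\tau\rfloor)=n^{-\gamma+o(1)},\qquad\gamma=\min\{1,\max\{1-2^{-r},\,1-2^{1-r}+\tau\}\}.$$

*(b) Suppose that $m\ge\log n$ and $Cm\log n\le T\le\exp((\log n)^{o(1)})$. Then the least $r$ for which $\varepsilon^*(m,n,r,T)\le Cm/n$ is $(1+o(1))\log_2\log n$.*

*Proof.* In (a), the upper bound is the better of Theorems 1 and 2. The lower bound is the better of Eqn. (1) and Theorem 3(a).

In (b), Theorem 1 shows that $r_0=\lceil\log_2\log_2n\rceil$ rounds suffice, since $n^{2^{-r_0}}\le2$. For $r\le r_0$ we have $r\log(2B)=(\log n)^{o(1)}$, so Theorem 3(b) applies. If $\varepsilon^*\le Cm/n$, it gives $n^{2^{-r}}=O(mB^9)\le\exp((\log n)^{o(1)})$. Hence $2^r\ge(\log n)^{1-o(1)}$. ∎

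Table 1. The optimal exponent $\gamma$ under the assumptions of Theorem 4(a). Raw features give $\gamma=1$.

| Rounds | $T=n^{1/8}$ | $n^{1/4}$ | $n^{3/8}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|---|
| 1 (fixed codebook) | 1/2 | 1/2 | 1/2 | 1/2 | 3/4 | 1 |
| 2 | 3/4 | 3/4 | 7/8 | 1 | 1 | 1 |
| 3 | 7/8 | 1 | 1 | 1 | 1 | 1 |
| 4 | 1 | 1 | 1 | 1 | 1 | 1 |

Table 1 lists some values. The lower bounds allow the bits to be tuned to the task, whereas the bits in Theorems 1 and 2 depend only on the categories and on earlier counts. Once the categories are known, tuning the bits to the task therefore does not improve the worst-case exponent. Adapting them to the image does.

## 4. Conclusion

This paper determines the worst-case power of pooled visual bits in the mixture model, up to factors $n^{o(1)}$, for every fixed number of rounds and every polynomial width, when $\omega(\log n)\le m\le n^{o(1)}$. At small widths a fixed codebook attains half of the raw-feature exponent, and each revision halves the remaining deficit. The exact dependence on $m$ remains open. We have also not addressed running time, unknown category distributions, or whether linear threshold bits alone attain the upper bounds.

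## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The matrix $J(\theta)$ is positive definite and smooth in $\theta$, because $\psi$ is bounded and $p_\theta+1/n\ge1/n$. Write $J=J(\bar\theta)$. Since $\mathcal C$ is convex and $\bar\theta$ is a minimizer,

$$0\le\frac{d}{dt}\Big|_{t=0^+}\log\det J(\bar\theta+t(\theta-\bar\theta))=-\int\frac{\psi^\top J^{-1}\psi}{q^2}(p_\theta-p_{\bar\theta}).$$

The fraction equals $\|\phi\|^2$. Therefore

$$\int\|\phi\|^2p_\theta\le\int\|\phi\|^2p_{\bar\theta}\le\int\|\phi\|^2q=\operatorname{tr}(J^{-1}J)=d\le m.$$

Next write $p_\theta-p_{\theta'}=a^\top\psi$. Then $\Phi(\theta)-\Phi(\theta')=J^{1/2}a$, so both sides of the second claim equal $a^\top Ja$. ∎

**Lemma 2.** Write $p=p_\theta$, $p'=p_{\theta'}$ and $E=\{p<q/4\}$. By Lemma 1, $\int(p-p')^2/q\le4\rho^2$. Outside $E$,

$$(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p\le4(p-p')^2/q,$$

which gives the first claim.

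On $E$ we have $q\le4(\sqrt q-\sqrt p)^2$. Since $|\sqrt q-\sqrt{p_{\bar\theta}}|\le n^{-1/2}\le\rho$, the triangle inequality gives $\int_Eq\le4(\sqrt D+\rho)^2$. By Cauchy–Schwarz,

$$\int_E(\sqrt p-\sqrt{p'})^2\le\int_E|p-p'|\le2\rho\cdot2(\sqrt D+\rho).$$

Hence $h^2(\theta,\theta')\le20\rho^2+4\rho\sqrt D$. This is at most $7\rho\sqrt D$ when $\rho\le\sqrt D/7$. Otherwise $h^2(\theta,\theta')\le D\le7\rho\sqrt D$. ∎

## Appendix B. Proof of Theorem 1

Since $h^2\le2$, we may assume that $n$ exceeds an absolute constant. We may also assume that $r\le r_0=\lceil\log_2\log_2n\rceil$, because $(m/n)^{1-2^{-r_0}}\le2m/n$. Run the algorithm of Figure 1. The coordinates of $\sqrt n\,\tilde\phi$ are integers of magnitude at most $n^{3/2}$, so each round uses $O(m\log n)$ bits.

Let $n_t$ be the number of tags in $I_t$. By Chebyshev's inequality, the probability that $n_t<n\alpha_t/2$ for some $t$ is at most

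$$\sum_t\frac4{n\alpha_t}\le\frac{2^{r+3}}n\le\frac1{20}.$$

Condition on tags for which this does not happen.

In round $t$, condition also on the features used in earlier rounds, and suppose that the true scene $\theta$ lies in $\mathcal C_{t-1}$. The $n_t$ current features are independent with law $P_\theta$. By Lemma 1, truncation changes the mean of $\phi$ by at most $m/\sqrt{mn}$ in norm. Rounding changes it by at most $\sqrt{m/n}$. The total bias is at most $2\sqrt{m/n}\le\rho_t/8$.

Since $\|\tilde\phi\|\le\|\phi\|$, Lemma 1 also gives $\mathbb E\|\hat\Phi-\mathbb E\hat\Phi\|^2\le2m/(n\alpha_t)$. By Markov's inequality,

$$\Pr\big[\|\hat\Phi-\Phi(\theta)\|>\rho_t\big]\le\frac{2m/(n\alpha_t)}{(7\rho_t/8)^2}=\frac{2\alpha_t}{49}\le\frac{\alpha_t}{20}.$$

As $\sum_t\alpha_t<1$, with probability at least $9/10$ the true scene passes the test in every round.

On this event, let $D_t$ be the squared diameter of $\mathcal C_t$. Lemma 2 gives $D_t\le56\cdot2^{r-t+1}\sqrt{(m/n)D_{t-1}}$. Starting from $D_0\le2$, induction yields

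$$D_t\le224^2\,4^{r-t}(m/n)^{1-2^{-t}}\qquad(0\le t\le r).\tag{3}$$

The case $t=r$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Again assume that $n$ is large. If $r>r_0$, Theorem 1 suffices. Otherwise run Figure 1, and add bits to its last round as follows. Let $\mathcal C=\mathcal C_{r-1}$ have squared diameter $D$, let $\bar\theta$ and $q$ be as in Eqn. (2), and define

$$F=\{x:\ \min_{\theta'\in\mathcal C}p_{\theta'}(x)<q(x)/4\}.$$

**The set $F$ is rare.** Let $k<m$ be the dimension of $\mathcal C$. Choose $\theta^1,\dots,\theta^k\in\mathcal C$ to maximize the volume spanned by the vectors $\theta^i-\bar\theta$; this is a barycentric spanner [3]. By Cramer's rule, every $\theta'\in\mathcal C$ satisfies $\theta'-\bar\theta=\sum_ia_i(\theta^i-\bar\theta)$ with $|a_i|\le1$.

Suppose that $x\in F$ and $p_{\bar\theta}(x)>1/n$. Then $p_{\theta'}(x)<p_{\bar\theta}(x)/2$ for some $\theta'\in\mathcal C$. Hence $|p_{\theta^i}(x)-p_{\bar\theta}(x)|\ge p_{\bar\theta}(x)/(2m)$ for some $i$, and therefore

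$$\big(\sqrt{p_{\theta^i}(x)}-\sqrt{p_{\bar\theta}(x)}\big)^2\ge\frac{p_{\bar\theta}(x)}{25m^2}.$$

Integrating and summing over $i$ gives $P_{\bar\theta}(F)\le1/n+25m^3D$. If the first $r-1$ rounds succeed in the sense of Appendix B, Eqn. (3) shows that the true scene satisfies

$$P_\theta(F)\le2P_{\bar\theta}(F)+2D\le\beta:=Cm^3(m/n)^{1-2^{1-r}}.$$

**Listing the rare features.** Give $x\in F$ the word $(\lfloor np_y(x)\rfloor)_{y\le m}$, and give all other features one blank word. Let $\tilde h(\theta,\theta')$ be the Hellinger distance between the word distributions of two scenes. On the cell of a nonblank word, every $p_\theta$ is within $1/n$ of its $\nu$-average over the cell. Its square root is thus within $n^{-1/2}$ of the square root of that average, so

$$\Big(\int_F(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\Big)^{1/2}\le\tilde h(\theta,\theta')+2n^{-1/2}.\tag{4}$$

There are $N\le(mn+1)^m$ nonblank words, and at most $(N+1)^S$ multisets of at most $S$ of them. A uniformly random binary function of the word gives equal counts on two distinct multisets with probability at most $1/2$. By a union bound over pairs, some $O(Sm\log n)$ bits distinguish all these multisets. Our budget allows an integer $S\ge1$ of order $T/(m\log n)$.

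Restrict these bits to features in $F$ whose tags lie in an interval $I\subseteq I_r$ of length

$$\alpha=\min\{1/2,\ S/(10n\beta)\}.$$

Two further bits count the number $n'$ of tags in $I$ and the number of those features that lie in $F$. When the latter number is at most $S$, the system recovers the whole multiset of $n'$ words.

**The estimate.** We prove the bound $O(m/(n\alpha))$. This suffices because $m/(n\alpha)\le2m/n+10m\beta/S$. The bound is trivial if $n\alpha<120m$, so assume otherwise.

The system runs Theorem 1 internally on the recovered words, with fresh tags and $\lceil\log_2\log_2n'\rceil$ rounds, and obtains $\tilde\theta$. It outputs the $\hat\theta\in\mathcal C_r$ nearest to $\tilde\theta$ in $\tilde h$. If recovery fails, it outputs any scene. Given the tags and the earlier rounds, the $n'$ true words are independent and identically distributed. There are four ways to fail:

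- The run of Figure 1 fails, with probability at most $1/10$.
- The first $r-1$ rounds succeed but more than $S$ selected features lie in $F$. By Markov's inequality this has probability at most $1/10$.
- We have $n'<n\alpha/2$. By Chebyshev's inequality this has probability at most $1/30$.
- We have $n'\ge n\alpha/2$, but Theorem 1 fails on the true words. This has probability at most $1/10$.

With probability at least $2/3$, none of these occurs. Then $\theta\in\mathcal C_r$, so

$$\tilde h^2(\theta,\hat\theta)\le4\tilde h^2(\theta,\tilde\theta)=O(m/(n\alpha)).$$

Eqn. (4) bounds the contribution of $F$ to $h^2(\theta,\hat\theta)$. Outside $F$ we have $p_\theta\ge q/4$, so Lemma 2 bounds the remaining contribution by $16\rho_r^2=O(m/n)$. ∎

## Appendix D. Proof of Lemma 3

Distances between random variables refer to their laws. We use data processing, Pinsker's inequality, and the inequalities $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$ [16]. We also use two further standard facts.

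First, a nonnegative integer variable with mean at most $n$ has entropy at most $1+\log(1+n)$. Thus, if $Z$ has at most $T_0$ such coordinates and the variables $Y_a$ are independent, then

$$\sum_aI(Y_a;Z)\le\operatorname{Ent}(Z)\le M.\tag{5}$$

Second, Poisson bags with intensities $\Lambda$ and $\Lambda'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2)$. Their total variation is therefore at most $\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2$. In particular, adding intensity at most $K$, only where the intensity is already at least $\lambda$, changes the law by

$$\mathrm{TV}\le K/(2\sqrt\lambda).\tag{6}$$

For each mask we extend $W$ to a bag $V$ of intensity at most $K$ by adding points outside $H_s$. Then $W$ is a function of $(s,V)$. Since $c_s\ge1$ outside $H_s$, Eqn. (6), applied conditionally on all intensities, lets us replace $G$ by

$$\tilde G=g(X)+g(V)$$

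in the joint law, at cost $K/(2\sqrt\lambda)$. It remains to replace $\tilde G$ by a suitable $G'$ at cost $\delta(\lambda,K)$.

### Mask I

Draw independent copies $\Delta_z$ of the random function, one for each $z\in\Omega$ and independently of $s$, and realize $\Delta$ as $\Delta_s$. Let $V$ have intensity $\Delta_z(z')$, and let $V_z$ be its part in $\{z\}\times\Omega'$. Thus $W=V_s$.

The pairs $(\Delta_z,V_z)$ are independent. By Eqn. (5), the average over $z$ of $I(\Delta_z,V_z;g(V))$ is at most $\mu M$. Let $V'$ be an independent copy of $V$, drawn with fresh functions. By Pinsker's and Jensen's inequalities, $(s,\Delta,W,g(V))$ is within $\sqrt{\mu M}$ of $(s,\Delta,W,g(V'))$. Given $s$, the bag $X$ is independent of all these variables, so we may take $G'=g(X)+g(V')$.

### Mask II

Let $R_\sigma\subseteq\Omega\times\Omega'$ be the set on which $v\in\sigma+A^\ell$, and let $\chi_\kappa=\prod_iu_{i,\kappa_i}$. The $Q^\ell$ functions $\chi_\kappa$ are orthonormal. Given $(s,\Delta)$, let $V$ and $V'$ be independent Poisson bags with intensities

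$$\mathbf 1_{R_\sigma}\Big(\frac K2+\chi_\kappa\Big(\Delta-\frac K2\Big)\Big)\qquad\text{and}\qquad\frac K2\mathbf 1_{R_\sigma}.$$

The first intensity lies in $[0,K]$ and equals $\Delta$ on $H_s$, as required. Put $G'=g(X)+g(V')$, which is independent of $(\Delta,W)$ given $s$.

Since $c_s\ge1$ outside $R_\sigma$, the bag $X$ contains an independent component $X_0$ with intensity $\lambda\mathbf 1_{R_\sigma^c}$. For an integer vector $k$, define

$$d_\sigma(k)=h\big(g(X_0),\,g(X_0)+k\big).$$

This function does not depend on $\kappa$. Condition on $(s,\Delta,V,V')$ and apply data processing. The cost of replacing $\tilde G$ by $G'$ is then at most $\mathbb E\,d_\sigma(g(V)-g(V'))$. We bound this quantity in two steps.

**One feature.** We claim that

$$\mathbb E_\sigma\int_{R_\sigma}d_\sigma(g(x))^2\,dx\le\frac{2eM}\lambda.\tag{7}$$

Fix $v_0\in\mathbb Z_Q^\ell$. For $a\in A^\ell$, let $Y_a$ be independent Poisson bags with intensity $\lambda$ on the cells $\{v=v_0+2a\}$. These cells are distinct because $Q$ is odd. Put $Z=\sum_ag(Y_a)$ and $Z_a=Z-g(Y_a)$.

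The size of $Y_a$ is Poisson with mean $p=\lambda/Q^\ell\le1$. Hence each of the sizes $0$ and $1$ has probability at least $p/e$. Write $I(Y_a;Z)$ as the expected divergence of the conditional law of $Z$ from its marginal law, and keep only these two sizes. With $x$ uniform in the cell of $a$, we obtain

$$I(Y_a;Z)\ge\frac pe\,\mathbb E_x\big[h^2(Z_a,Z)+h^2(Z_a+g(x),Z)\big]\ge\frac p{2e}\,\mathbb E_x\,h^2(Z_a,Z_a+g(x)).$$

Now set $\sigma=v_0+a$. The cell of $a'$ meets $R_\sigma$ only if $2a'-a\in A^\ell$. By the choice of $A$, this forces $a'=a$. So $Z_a$ is distributed as an independent summand of $g(X_0)$, and data processing gives

$$d_\sigma(g(x))\le h(Z_a,Z_a+g(x)).$$

When $v_0$ and $a$ are uniform, $\sigma$ is uniform and $x$ is uniform in $R_\sigma$. Averaging and using Eqn. (5), we get

$$\mathbb E\,d_\sigma(g(x))^2\le\frac{2eM}{p|A|^\ell}.$$

Multiplying by the measure $|A|^\ell/Q^\ell$ of $R_\sigma$ proves Eqn. (7).

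**Many features.** Apply Parseval's identity to the square root of the mass function of $g(X_0)$. This gives a probability measure $\Gamma_\sigma$ on the torus such that

$$d_\sigma(k)^2=\int|1-e^{i\xi\cdot k}|^2\,\Gamma_\sigma(d\xi).\tag{8}$$

Fix $\sigma$, $\Delta$ and $\xi$. Let $f(x)\in(-\pi,\pi]$ be congruent to $\xi\cdot g(x)$ modulo $2\pi$, and put

$$U=\sum_{x\in V}f(x)-\sum_{x\in V'}f(x).$$

Then $|1-e^{i\xi\cdot(g(V)-g(V'))}|\le|U|$. The mean and variance formulas for Poisson sums [14] give

$$\operatorname{Var}(U\mid\kappa)\le\frac{3K}2\int_{R_\sigma}f^2,\qquad\mathbb E[U\mid\kappa]=\int\chi_\kappa\,\mathbf 1_{R_\sigma}\Big(\Delta-\frac K2\Big)f.$$

The function multiplying $\chi_\kappa$ does not depend on $\kappa$. By Bessel's inequality, the average over $\kappa$ of the squared mean is at most $\frac{K^2}{4Q^\ell}\int_{R_\sigma}f^2$. Since $K\le Q^\ell$ and $|f|\le\frac\pi2|1-e^{if}|$,

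$$\mathbb E\,U^2\le2K\int_{R_\sigma}f^2\le\frac{\pi^2K}2\int_{R_\sigma}|1-e^{i\xi\cdot g(x)}|^2\,dx.$$

Integrate against $\Gamma_\sigma$, and average over $\sigma$ and $\Delta$. Eqns. (7) and (8) give

$$\mathbb E\,d_\sigma(g(V)-g(V'))^2\le\frac{\pi^2eKM}\lambda\le\frac{28KM}\lambda.$$

Jensen's inequality completes the proof. ∎

## Appendix E. Proofs of Lemma 4 and Theorem 3

### Lemma 4

**The task.** For contexts $s_1,\dots,s_r$ and $b\in\{0,1\}$, define functions $\Lambda_t$ on $\Omega^{r-t+1}$ by

$$\Lambda_{r+1}=b\lambda_{r+1},\qquad\Lambda_t(z,z')=\lambda_tc_{s_t}(z)+\mu^{-1}\Lambda_{t+1}(z').$$

Backward induction gives $\mu^{-1}\Lambda_{t+1}\le K_t$ and $\Lambda_t\le w\lambda_t+K_t\le2w\lambda_t$. In particular, $\Lambda_1\le n/20$.

The feature space is $\Omega^r$ together with one blank feature. The categories are:

- the point mass on the blank feature;
- the target, which is uniform on $\Omega^r$;
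- for each $t\le r$ and each listed set $E$, the uniform distribution on $\{z_t\in E\}$.

If $m>rL+2$, repeat the blank category. Expanding $\Lambda_1$ gives a scene whose nonblank features have density $\Lambda_1/n$ and whose target weight is $b\lambda_{r+1}/(n\mu^r)$. Let $\Theta_b$ consist of these scenes as the contexts vary.

A scene in $\Theta_0$ gives probability zero to the product of its $r$ holes. That set has measure $\mu^r$, so every scene in $\Theta_1$ gives it probability at least $\lambda_{r+1}/n$. The separation is therefore at least $\lambda_{r+1}/n$.

**Passing to Poisson bags.** In problem $\Pi_t$, the variables $s_t,\dots,s_r,b$ are independent and uniform. The input is a tagged Poisson bag with intensity $\Lambda_t$, and the goal is to guess $b$. A *protocol* is a system whose rounds have prescribed widths with sum at most $T_0$.

Suppose that an $(r,T)$-system solves the task. The number of nonblank features is binomial with parameters $n$ and some $p\le1/20$. Such a variable is within total variation $p$ of a Poisson variable with mean $np$ [4]. A protocol for $\Pi_1$ can count its $N$ input points with one extra bit in the first round. It can then generate $\max\{n-N,0\}$ tagged blanks itself and add their contributions to all counts. So $\Pi_1$ has an $r$-round protocol with success probability at least $2/3-1/20$.

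**Removing a round.** Consider a protocol for $\Pi_t$ with $j\ge1$ rounds. We construct a protocol for $\Pi_{t+1}$ with $j-1$ rounds and success probability smaller by at most $2\eta$.

Fix the internal randomness of the given protocol without lowering its success probability. Its first query is now a fixed vector $g$. Write $s=s_t$ and $\Delta=\mu^{-1}\Lambda_{t+1}$, and let $\Omega'$ consist of the deeper coordinates and the tag. Note that $\Delta$ determines $b$, because $\Delta$ vanishes somewhere exactly when $b=0$.

By Eqn. (6), deleting the intensity $\Delta$ outside $H_s$ costs at most $\eta/2$. The input then becomes the union of the bags $X$ and $W$ of Lemma 3, with $\lambda=\lambda_t$ and $K=K_t$. Given $(s,\Delta,W,G)$, the bag $X$ has its Poisson law conditioned on $g(X)=G-g(W)$.

The new protocol proceeds as follows.

1. It draws $s$. It splits the tag of each input point into a uniform element of $H_s$ and an independent uniform tag, using the integer and fractional parts of $|H_s|$ times the tag. This turns its input into a bag $W$ with intensity $\mathbf 1_{H_s}\Delta$. Every count on $W$ is a count on the input.
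2. It draws $G'$ from the conditional law given $s$ supplied by Lemma 3, and gives $G'$ to the old protocol as its first answer. If $j=1$, it returns the resulting guess.
3. Otherwise, let $g_2$ be the old protocol's second query. In one round, the new protocol obtains both $g(W)$ and $g_2(W)$.
4. It draws $X$ with intensity $\lambda_tc_s$, conditioned on $g(X)=G'-g(W)$. If this event has probability zero, it takes $X$ empty. It answers $g_2$ and all later queries by adding the counts on $X$ to the counts on $W$.

The total width is unchanged. The real and simulated executions are produced by the same random map from $(s,\Delta,W,G)$ and $(s,\Delta,W,G')$, respectively. By Lemma 3, their success probabilities differ by at most $\eta/2+\eta$. Together with the deletion, the loss is at most $2\eta$.

After $r$ such steps, we have a protocol for $\Pi_{r+1}$ that makes no queries and guesses the uniform bit $b$ with probability at least

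$$\frac23-\frac1{20}-\frac1{10}>\frac12.$$

This is impossible. ∎

### Theorem 3

**(a)** If $T\ge n^{2^{1-r}}$, Eqn. (1) suffices, so assume otherwise. Use Mask II with $\ell=\lceil\log n/\log Q\rceil$. Let the odd number $Q\le n$ tend to infinity slowly enough that $2r\ell Q+2\le m$. This is possible because $m/\log n\to\infty$. Then

$$w=n^{o(1)},\qquad M=Tn^{o(1)},\qquad\mu\ge\exp\big(-O(\log n/\sqrt{\log Q})\big)=n^{-o(1)}.$$

Take $K_t=\min\{\eta\sqrt{\lambda_t},\ \eta^2\lambda_t/(28M)\}$, which satisfies the conditions of Lemma 4. We have $\lambda_1=n^{1-o(1)}$ and

$$\lambda_{t+1}\ge n^{-o(1)}\min\{\sqrt{\lambda_t},\ \lambda_t/T\}.$$

For $t<r$ we have $T\le n^{2^{-t}}$, so induction gives $\lambda_r\ge n^{2^{1-r}-o(1)}$. One more step and Lemma 4 give the claim.

**(b)** Use Mask I with $\ell=\lceil\log_2(M/\eta^2)\rceil$, so that $\delta\le\eta$. Since $M=O(B)$ and $r\le B$, we have $\ell=O(\log(2B))$ and $1/\mu=O(B^3)$. The hypothesis on $m$ then gives $m\ge2r\ell+2$.

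Take $K_t=\eta\sqrt{\lambda_t}$. Then $\lambda_{t+1}=a\sqrt{\lambda_t}$ with $a=\mu\eta/(2\ell)<1$, and

$$\lambda_{r+1}\ge a^2\lambda_1^{2^{-r}}\ge\frac{a^2n^{2^{-r}}}{40\ell}\ge\frac{n^{2^{-r}}}{CB^9}.$$

If $\lambda_{r+1}\le1$, Eqn. (1) gives $\varepsilon^*\ge\lambda_{r+1}/(4n)$. Otherwise every $\lambda_t$ exceeds $1$, so $K_t\le\lambda_t$, and Lemma 4 gives $\varepsilon^*\ge\lambda_{r+1}/n$. ∎
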